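# Holding a particle swarm in shape with static boundary actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shapes a swarm of passive, diffusing particles can be held in by actuators on the four sides of a square. In the model of Sinigaglia, Manzoni and Braghin, each actuator pushes a whole row or column, with an intensity that decays with distance. A static control thus consists of four nonnegative functions of one variable, whereas a target is a function of two. We prove that, when no upper bound is imposed on the controls, the resulting equilibria nevertheless approximate every probability density in $L^p$, for every finite $p$. Hence one smooth, time-independent, open-loop input brings every initial density close to the target after a sufficiently long time, and keeps it there. The statement fails for $p=\infty$: a hole in the density fills at least at the rate of pure diffusion under any actuation, static or not. Both results hold for every smooth positive decay law with negative derivative. We do not estimate the actuation effort or the waiting time.

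## I. Introduction

Clouds of passive particles have been proposed as a replacement for rigid structures, for instance as the aperture of a space telescope [2]. Such a cloud must keep its shape for as long as it is in use, although diffusion works against it and the only actuators sit on the boundary of the workspace.

Sinigaglia, Manzoni and Braghin [1] model this situation by a Kolmogorov forward equation on a square, with a drift generated by four stacks of unilateral actuators. They prove that optimal controls exist for a terminal tracking cost, and compute them. They also remark, on intuitive grounds, that closed shapes cannot be reached accurately.

In this paper we ask what happens after the final time: *which densities can these actuators hold, and must the input vary in time to hold them?* A count of variables suggests that static inputs hold very few. Moreover, every available velocity field is compressive, so no equilibrium has a strict interior minimum. We show that neither obstruction survives approximation in the $L^2$ norm used in [1], provided the actuators may be arbitrarily strong.

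### A. Literature survey on holding a swarm density

When the velocity field can be chosen freely, a smooth positive target $q_T$ is the equilibrium of $\mathbf v=\mu\nabla\log q_T$, where $\mu$ is the diffusion constant. Stabilization and controllability in this setting are treated in [3]. The work closest to ours is [4], which optimizes a static field so that its globally attracting equilibrium is near a target. There too the field is an arbitrary function of position. Nonholonomic agents are stabilized in [5], with control laws that depend on the full state of the agent. None of these constructions applies when a whole row of particles shares its inputs.

For restricted families of fields, controllability has been obtained with controls localized in a subdomain [6], [7], and with finitely many controlled vector fields [8]. These results use time-dependent inputs. The shaping of invariant measures within a fixed finite-dimensional family of Markov kernels is studied in [9], where the target is in general out of reach. To our knowledge, the set of equilibria of the model in [1] has not been studied.

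Our proof borrows several classical tools. These are the invariant densities of two randomly switched flows on an interval [14], the Scharfetter–Gummel flux formula [15], averaging by a strong drift [16], oscillating test functions [17], and relative entropy estimates [18].

### B. Main contributions and paper organization

The paper makes two contributions:

1. With no bound on the amplitude, the equilibria of smooth static controls are shown to be dense among the probability densities in $L^p$, for $1\le p<\infty$. Rings and other closed shapes are included (Theorem 2).
2. The range of exponents is shown to be sharp. In the uniform norm the equilibria are nowhere dense. A target with a hole can be held, to within less than half the depth of the hole, only for a time bounded independently of the control (Theorem 1).

Section II introduces the equilibrium problem and proves the obstruction. Section III states the approximation theorem, describes its three ingredients, and proves it. Conclusions follow in Section IV, and the technical proofs are in the Appendix.

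## II. Density dynamics: the equilibrium problem

Let $\Omega=(0,1)^2$, with coordinates $(x,y)$ and outward normal $\mathbf n$, and let $\mu>0$. The probability density of the particles solves

$$
\partial_tq+\nabla\cdot(-\mu\nabla q+\mathbf vq)=0\ \text{ in }\Omega,\qquad(-\mu\nabla q+\mathbf vq)\cdot\mathbf n=0\ \text{ on }\partial\Omega, \tag{1}
$$

where

$$
\mathbf v=\begin{bmatrix}v_1\\ v_2\end{bmatrix}=\begin{bmatrix}u_4(y,t)\,\omega(x)-u_2(y,t)\,\omega(1-x)\\ u_1(x,t)\,\omega(y)-u_3(x,t)\,\omega(1-y)\end{bmatrix}. \tag{2}
$$

A *control* $\mathbf u=(u_1,\dots,u_4)$ is bounded, measurable and nonnegative. It is *static* if it does not depend on $t$. Throughout, the decay law satisfies

$$\omega\in C^\infty([0,1]),\qquad \omega>0,\qquad\omega'<0 .$$

The model of [1] is $\omega(s)=e^{-cs}$ with $c>0$. Each of the four terms in (2) has nonpositive divergence, so $\nabla\cdot\mathbf v\le0$.

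For $\xi\in[0,1]$, put

$$w_\xi(x)=\frac{\omega(x)}{\omega(\xi)}-\frac{\omega(1-x)}{\omega(1-\xi)} .$$

Then $w_\xi'<0$ and $w_\xi(\xi)=0$. Every finite sum $v_1=\sum a_i(y)w_{\xi_i}(x)$ with bounded $a_i\ge0$ is generated by a static control, and satisfies $\mathbf v\cdot\mathbf n\le0$ on the vertical sides. All horizontal fields constructed below have this form.

We use three known facts about bounded static fields. For the last two, reflection across the sides turns (1) into a periodic problem with bounded drift.

- **(F1)** The stationary solutions in $H^1(\Omega)$ are the multiples of one positive probability density, the *equilibrium* $\bar q_{\mathbf u}$ [10].
- **(F2)** Near any compact subset of $\overline\Omega$, the equilibrium is bounded in $H^1$ and in a Hölder norm, in terms of a bound for $\mathbf v$ on a fixed larger neighborhood [12, Ch. 8].
- **(F3)** The transition density at time $1$ lies between two positive constants [13]. By Doeblin's argument, $q(t)\to\bar q_{\mathbf u}$ exponentially in $L^\infty$, uniformly over initial probability densities.

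Solutions of (1) are also continuous for $t>0$ under time-dependent controls [13]. We first describe what no control can do.

**Theorem 1 (Lifetime of a hole).** *Let $D$ be a Lipschitz domain with $\overline D\subset\Omega$ and first Dirichlet eigenvalue $\lambda_D$. Let $q$ be a probability solution of (1) for any control, and let $0<t_0<t_1$.*

*(a) If $q\ge m\geq 0$ on $\partial D\times[t_0,t_1]$, then*
$$\|(m-q(t_1))_+\|_{L^2(D)}\le e^{-\mu\lambda_D(t_1-t_0)}\|(m-q(t_0))_+\|_{L^2(D)} .$$

*(b) Let $q_T\in C(\overline\Omega)$ be a density, and let $0<2\delta<\min_{\partial D}q_T-\min_{\overline D}q_T$. If $\|q(t)-q_T\|_{L^\infty}\le\delta$ on $[t_0,t_1]$, then $t_1-t_0$ is bounded in terms of $q_T$, $D$, $\delta$ and $\mu$ alone.*

*(c) The equilibria are nowhere dense among the continuous probability densities with the uniform norm.*

*Proof:* The function $z=(m-q)_+$ belongs to $H^1_0(D)$ for almost every $t\in[t_0,t_1]$, and $0\le z\le m$. Test (1) with its extension by zero. Since $q\nabla z=\nabla(mz-z^2/2)$, we obtain

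$$\frac12\frac{d}{dt}\int_Dz^2+\mu\int_D|\nabla z|^2=\int_D(\nabla\cdot\mathbf v)\Big(mz-\frac{z^2}2\Big)\le0 .$$

Poincaré's inequality gives (a).

For (b), take $m=\min_{\partial D}q_T-\delta$. Then (a) yields

$$0<\|(m-\delta-q_T)_+\|_{L^2(D)}\le m|D|^{1/2}e^{-\mu\lambda_D(t_1-t_0)} .$$

By (b), a density with a strict interior local minimum lies at positive distance from the equilibria. Such densities are dense: mix a given density slightly with the uniform one, flatten it on a small disk, make a shallow dip there, and normalize. This proves (c). $\square$

## III. The holding problem

**Theorem 2 (Static controls hold every target approximately).** *Let $1\le p<\infty$, let $q_T\in L^p(\Omega)$ be a probability density, and let $\delta>0$. There is a static control with $u_1,\dots,u_4\in C^\infty([0,1])$ such that*

$$\|\bar q_{\mathbf u}-q_T\|_{L^p(\Omega)}<\delta .$$

*For this control there is $T<\infty$ such that $\|q(t)-q_T\|_{L^p(\Omega)}<\delta$ for all $t\ge T$ and every initial probability density.*

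**Remark (What cannot be dispensed with).** The amplitude must be allowed to grow. Indeed, under a fixed bound $u_i\le u_{\max}$, the equilibria are relatively compact in $C(\overline\Omega)$ by (F2). All four actuators are also needed. For example, if $u_3=0$, then $\mu\frac d{dy}\int\bar q_{\mathbf u}\,dx=\int v_2\bar q_{\mathbf u}\,dx\ge0$, so the vertical marginal is monotone.

The construction works as follows. Pairs of very strong rows clamp the density on certain horizontal lines, which cut the square into thin strips. Columns carry the density upward from the bottom of each strip. On the way it crosses a short stack of mixing rows, which attenuates it by a factor depending on $x$. The fine structure of the columns stores finitely many functions of $x$, and the spacings in each stack select a combination of them. In this way the same columns produce different profiles in different strips.

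Dividing the controls by $\mu$, we assume from now on that $\mu=1$. Write

$$\mathcal Aq=-\Delta q+\nabla\cdot(\mathbf vq),\qquad a(q,\phi)=\int(\nabla q-\mathbf vq)\cdot\nabla\phi .$$

Consider a strip $(0,1)\times(y',y'')$, and let $\Sigma$ consist of one or both of its horizontal sides. A *solution* in the strip is a function $q\in H^1$ with $a(q,\phi)=0$ for all $\phi\in H^1$ vanishing on $\Sigma$. Its *net flux* $\int_0^1(v_2q-\partial_yq)\,dx$ does not depend on $y$.

**Lemma 1 (Comparison).** *Let $\mathbf v$ be bounded. If $z\in H^1$ satisfies $z\le0$ on $\Sigma$, and $a(z,\phi)\le0$ for all $\phi\ge0$ vanishing on $\Sigma$, then $z\le0$. For smooth or Lipschitz data on $\Sigma$, there is exactly one solution.*

*Proof:* see the Appendix. $\square$

### A. Clamping the density on a line

Let $I=[\xi_-,\xi_+]\subset(0,1)$ with $\xi_-<\xi_+$. Put $w_\pm=w_{\xi_\pm}$ and $r=6\max_\pm\|w_\pm'\|_\infty$. In the interior of $I$ we have $w_-<0<w_+$. There, let $J>0$ solve

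$$J'=-r\Big(\frac1{w_+}+\frac1{w_-}\Big)J,\qquad\text{and put}\quad g^\pm=\frac J{|w_\pm|}. \tag{3}$$

Near $\xi_\pm$, the function $J$ is a smooth multiple of $|x-\xi_\pm|^{r/|w_\pm'(\xi_\pm)|}$, and this exponent is at least $6$. Hence $g^\pm$, extended by zero, belong to $C^4_c(0,1)$. Since $J'=r(g^--g^+)$, we can normalize $J$ so that $\int g^+=\int g^-=1$. We call $g^\pm$ the *profiles* of $I$. They are proportional to the invariant densities of a point that switches between the flows $w_\pm$ at rate $r$, see [14].

For small $d>0$, a *clamp of type $I$ at height $y_j$* is the horizontal field

$$\frac{\rho^+(y-y_j)\,w_+(x)+\rho^-(y-y_j)\,w_-(x)}{2rd},\qquad\rho^\pm(y)=d^{-2}\,\mathbf 1_{\{|y\mp d|<d^2/2\}}. \tag{4}$$

Fix finitely many distinct heights $y_j\in(0,1)$, and intervals $I_j$ with profiles $g_j^\pm$. Fix also a static control whose field $\mathbf v^0$ has smooth $v_2^0$, and has $v_1^0=0$ near each line $y=y_j$. A *clamped solution* is a function $q$ with two properties:

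- In each strip cut out by the lines, $q$ is a solution for $\mathbf v^0$ with zero net flux. Here $\Sigma$ consists of the sides that lie on the lines.
- For some *amplitudes* $\kappa_j\ge0$, its traces on $y=y_j$ are $\kappa_jg_j^+$ from above and $\kappa_jg_j^-$ from below.

**Lemma 2 (Clamps).** *Let $q^d$ be the equilibrium of $\mathbf v^0$ plus the clamps (4). Along a sequence $d\to0$, it converges in every $L^p(\Omega)$ with $p<\infty$ to a clamped solution of mass one.*

*Proof:* see the Appendix. $\square$

### B. Analysis of a thin strip

Let $\beta^\uparrow,\beta^\downarrow\ge0$ be smooth functions of $(x,X)\in[0,1]\times\mathbb R/\mathbb Z$. Denote the mean over $X$ by $\langle\cdot\rangle$, and set

$$b(x,X,y)=\omega(y)\beta^\uparrow(x,X)-\omega(1-y)\beta^\downarrow(x,X),\qquad\bar b=\langle b\rangle .$$

A *pattern* $W\subset(0,H)$ is a finite, possibly empty, union of disjoint closed intervals, called *layers*. The components of $(0,H)\setminus W$ are *gaps*. Layers and gaps together are *elements*, and their endpoints are *nodes*. In the strip $y=y_0+\varepsilon^3Y$, $0<Y<H$, we apply the field

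$$v_1=\varepsilon^{-5}\,\mathbf 1_W(Y)\,w_1(x),\qquad v_2=\varepsilon^{-3}\,b(x,x/\varepsilon^2,y). \tag{5}$$

Here $w_1$ is $w_\xi$ with $\xi=1$. The field (5) has the form (2).

We prescribe nonnegative data $M_0,M_1\in C_c^2(0,1)$ at $Y=0$ and $Y=H$. The *cell solution* $Q(x,X,Y)$ is defined as follows, with $b$ frozen at $y=y_0$:

- $Q$ is continuous, takes the prescribed data, and is independent of $X$ on $W$.
- $Q_{YY}=bQ_Y$ in the gaps, and $Q_{YY}=\bar bQ_Y$ in the layers.
- With $F=bQ-Q_Y$, the mean flux $\bar F=\langle F\rangle$ is independent of $Y$.

This problem is explicit. Put

$$k_t(b)=\frac b{e^{bt}-1}>0,\qquad k_t(0)=\frac1t .$$

With $b_\pm=\max(\pm b,0)$, we have

$$k_t(-b)-k_t(b)=b,\qquad b_-\le k_t(b)\le b_-+1/t . \tag{6}$$

On an element of length $t$, with bottom and top values $Q_{\rm b}$ and $Q_{\rm t}$, solving the differential equation gives

$$\bar F=\alpha^+Q_{\rm b}-\alpha^-Q_{\rm t},\qquad\alpha^\pm=\begin{cases}\langle k_t(\mp b)\rangle&\text{in a gap},\\ k_t(\mp\bar b)&\text{in a layer}.\end{cases} \tag{7}$$

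In both cases $\alpha^+-\alpha^-=\bar b$. Equality of consecutive fluxes therefore makes each interior nodal value a strict convex combination of its two neighbors. So $Q$ exists, is unique, and lies between $M_0(x)$ and $M_1(x)$. If $\bar b\ne0$, then (7) can be written as

$$Q_{\rm t}-\bar F/\bar b=\frac{\alpha^+}{\alpha^-}\big(Q_{\rm b}-\bar F/\bar b\big). \tag{8}$$

**Lemma 3 (Thin strips).** *Fix $b$, $H$, $M_0$, $M_1$, $p<\infty$ and $\tau>0$.*

*(a) Let $q$ be the solution in the strip for the field (5). As $\varepsilon\to0$,*
$$\int_0^H\!\!\int_0^1|q-Q(x,x/\varepsilon^2,Y)|^p\,dx\,dY\to0,\qquad\varepsilon^3\cdot(\text{net flux of }q)-\int_0^1\bar F\,dx\to0 .$$
*The convergence is uniform in $y_0$, and over patterns whose elements all have length at least $\tau$.*

*(b) Let $B=1+\sup|b|$ and $H_0=1/(4B)$. Consider a strip of height $\varepsilon^3H_0$ along the bottom or top of $\Omega$, with $W=\emptyset$ and data $M_0$ on its inner side only. For small $\varepsilon$, its solution satisfies $0\le q\le2\max M_0$.*

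*Proof:* see the Appendix. $\square$

### C. Storing a target in the columns

By (8), a stack of elements acts through the product of the ratios $\alpha^+/\alpha^-$. We now choose the columns so that this product can be prescribed as a function of both variables.

**Lemma 4 (Design of the columns).** *Let $P(x,y)$ be a polynomial, and let $0<\eta<1$. There are $\beta^\uparrow,\beta^\downarrow$ and constants $\tau,\kappa_*>0$ with the following properties.*

*(i) For $X\in(0,1-\eta)$ we have $\beta^\uparrow>0$ and $\beta^\downarrow=0$. The means $\bar b$ and $U=\langle b_+\rangle$ depend only on $y$, and $0<U\le-\eta\bar b$.*

*(ii) For each $y\in[0,1]$ and $\kappa\ge\kappa_*$, there is a pattern $W(y,\kappa)$, with highest point $L(y,\kappa)$, whose elements below $L$ have length at least $\tau$. The height $L$ is bounded when $\kappa$ is bounded. The product $\Pi$ of $\alpha^+/\alpha^-$ over these elements satisfies*
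$$|\log(\kappa\Pi)-P(x,y)|\le\eta\qquad\text{for all }x\in[0,1].$$

*Proof:* Write $P=\sum_{l=1}^NP_l(x)y^{l-1}$. Choose a smooth $\beta_0(X)\ge0$ that is positive exactly on $(0,1-\eta)$. Choose $\beta^\downarrow(X)$ supported in $(1-\eta,1)$, with a mean so large that (i) holds for $\beta^\uparrow=\beta_0$. Call the corresponding field $b_0$.

The functions $1,k_1',\dots,k_N'$ are real analytic, and $k_l'(s)\sim-lse^{-ls}$ as $s\to\infty$. They are therefore linearly independent on every interval. Take a compact arc in $(0,1-\eta)$ on which $\beta_0'\ne0$. By independence, there are smooth $\psi_1,\dots,\psi_N$ supported in this arc with

$$\langle\psi_i\rangle=0,\qquad\langle k_l'(\beta_0)\psi_i\rangle=\delta_{il}.$$

For large $n$, the inverse function theorem gives smooth $a_i(x)=O(1/n)$ such that $\beta^\uparrow=\beta_0+\sum a_i(x)\psi_i(X)$ satisfies

$$\langle k_l(\beta^\uparrow)\rangle=\langle k_l(\beta_0)\rangle+P_l(x)/n,\qquad l=1,\dots,N .$$

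Property (i) is preserved.

Call a gap of length $t=l/\omega(y)$ a gap *of type $l$*. For this length, $k_t(\omega(y)s)=\omega(y)k_l(s)$. Since $\beta^\downarrow$ vanishes on the arc, such a gap has

$$\alpha^-=\alpha_l(y)+\omega(y)P_l(x)/n,\qquad\alpha_l=\langle k_t(b_0)\rangle .$$

Both $\alpha_l$ and $\alpha_l+\bar b=\langle k_t(-b_0)\rangle$ are positive, continuous in $y$, and independent of $n$. Hence, uniformly in $x$ and $y$,

$$\log\frac{\alpha^+}{\alpha^-}=\log\Big(1+\frac{\bar b}{\alpha_l}\Big)+\frac{\gamma_l(y)P_l(x)}n+O(n^{-2}),\qquad\gamma_l=\frac{\omega(y)\,|\bar b|}{\alpha_l(\alpha_l+\bar b)}>0 .$$

Starting at $Y=0$, stack $1+\lfloor ny^{l-1}/\gamma_l(y)\rfloor$ gaps of each type $l$, and follow every gap by a layer of length $1$. A layer of length $t$ has ratio $e^{\bar bt}$, which does not depend on $x$. Summing the logarithms gives

$$\log\Pi=-E_n(y)+P(x,y)+O(1/n),$$

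where $E_n$ is a bounded function of $y$ alone. Fix $n$ so that the error is at most $\eta$, and put $\kappa_*=\exp(\sup E_n)$. For $\kappa\ge\kappa_*$, lengthen the last layer by $(\log\kappa-E_n(y))/|\bar b(y)|$. This proves (ii). $\square$

### D. Proof of Theorem 2

The second assertion follows from the first and (F3). By (F1) and (F2), equilibria converge uniformly when uniformly bounded controls converge almost everywhere. Controls can thus be smoothed at the end. By Lemma 2, it suffices to find a configuration of clamps and a background field for which the clamped solution of mass one is unique and close to $q_T$.

*Step 1: reduction of the target.* Approximate $q_T$ in $L^p$ by a continuous $q_1\ge0$ with compact support in $\Omega$. Choose $I$ whose interior contains the horizontal projection of this support, and let $g^\pm$ be its profiles. For small $s>0$, the function $q_1+sg^+$ is close to $q_1$. It equals $g^+$ times the exponential of a continuous function on $\overline\Omega$. By the Weierstrass theorem and normalization, we may therefore replace the target by a probability density

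$$q^*(x,y)=g^+(x)\,e^{P(x,y)},\qquad P\text{ a polynomial}.$$

Fix $\eta\in(0,1)$. For $x\in I$, we use the columns of Lemma 4.

*Step 2: a return channel.* Fix a second interval $\hat I\subset(0,1)$, disjoint from $I$, with profiles $\hat g^\pm$. Let $\iota>0$, and let $A$ be a closed interval in the interior of $\hat I$ with $\int_A\hat g^+\le1/2$. Both will be chosen in Step 3. On $\hat I$, take $\beta^\uparrow,\beta^\downarrow$ independent of $X$, with

$$\operatorname{supp}\beta^\downarrow\subset A,\qquad\int\hat g^-\beta^\downarrow=\iota,\qquad\beta^\uparrow=0\text{ on }A,\qquad\beta^\uparrow>0\text{ on }\hat I\setminus A .$$

Extend $\beta^\uparrow,\beta^\downarrow$ from $I\cup\hat I$ to smooth nonnegative functions for all $x\in[0,1]$.

*Step 3: flux balance in the cell problems.* In this step $c,C>0$ are independent of $\iota$, $A$, $H$, $\kappa$ and $y$.

A *main strip* has pattern $W(y,\kappa)$, bottom data $\kappa g^+$ and top data $\hat\kappa\hat g^-$. Its height is required to satisfy

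$$H\ge1/\iota,\qquad H-L(y,\kappa)\ge\max(1,1/\min U). \tag{9}$$

For $x\in I$ the top data vanish. Let $f(x)$ be the value of $Q$ at $Y=L$, and let $\alpha$ be the coefficient $\alpha^+$ of the last gap $(L,H)$. Then $\bar F=\alpha f$, and $U\le\alpha\le2U$ by (6) and (9). Since $\bar b<0$, we have $0<\Pi<1$. Iterating (8) gives

$$f=\frac{\kappa\Pi g^+}{1+(1-\Pi)\alpha/|\bar b|},\qquad\text{so that}\qquad e^{-3\eta}q^*(x,y)\le f(x)\le e^{\eta}q^*(x,y). \tag{10}$$

In particular, $c\le\int_I\bar F\,dx\le C$.

For $x\in\hat I$ the bottom data vanish and $b=\bar b$. Hence

$$Q=\hat\kappa\hat g^-\,\frac{e^{bY}-1}{e^{bH}-1},\qquad\bar F=-\hat\kappa\hat g^-k_H(b), \tag{11}$$

where the quotient means $Y/H$ if $b=0$. By (6) and (9), $c\iota\le\int\hat g^-k_H(b)\,dx\le C\iota$. For all other $x$ we have $Q=0$. Thus $\int\bar F\,dx=0$ for exactly one $\hat\kappa$, and

$$c/\iota\le\hat\kappa\le C/\iota . \tag{12}$$

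A *link strip*, placed at any height, has rescaled height $1$, no layers, bottom data $\hat\kappa\hat g^+$ and top data $\kappa'g^-$. By (7), its flux vanishes exactly when

$$\kappa'\int g^-\langle k_1(b)\rangle\,dx=\hat\kappa\int\hat g^+k_1(-b)\,dx . \tag{13}$$

The left integral lies in $[c,C]$. The right one is at least $1/2$, because $k_1(-b)\ge1$ on $\hat I\setminus A$. Hence $\kappa'\ge c/\iota$.

Fix $\iota$ so small that this bound gives $\kappa'\ge2\kappa_*$. Next, fix $A$ so short that $\|\hat\kappa\hat g^-\|_{L^p(A)}\le\eta$ whenever (12) holds, and fix the columns accordingly. Now (12) and (13) provide a number $\kappa^*$, independent of $H$, $\kappa$ and the positions of the strips, such that

$$2\kappa_*\le\kappa'\le\kappa^*/2 . \tag{14}$$

*Step 4: choice of $H$.* Restrict $\kappa$ to $[\kappa_*,\kappa^*]$. Then $L$ is bounded, so (9) holds for all large $H$. All the cell solutions of Step 3 are bounded independently of $H$.

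For $x\in I$ and $Y>L$, we have $0\le Q\le f$. If moreover $X\in(0,1-\eta)$, then

$$0\le f-Q\le fe^{-b(H-Y)},\qquad b\ge\omega(1)\beta^\uparrow>0 .$$

For $x\in\hat I\setminus A$, formula (11) gives $0\le Q\le\hat\kappa\hat g^-e^{-b(H-Y)}$, with the same lower bound on $b$. The region $Y<L$ occupies a fraction $O(1/H)$ of the strip. By (10), the choice of $A$ and dominated convergence, every sufficiently large $H$ satisfies

$$\frac1H\int_0^H\!\!\int_0^1\big\langle|Q-q^*(x,y)|^p\big\rangle\,dx\,dY\le C_*\eta, \tag{15}$$

uniformly in $y$ and $\kappa$. Here $C_*$ depends only on $p$ and $\max q^*$. Fix such an $H$, so large that also $H^{-1}(\sup Q+\max q^*)^p\le\eta$ for the link strips.

*Step 5: assembly.* For a large integer $m$, put

$$\varepsilon^{-3}=m(H+1)+2H_0,\qquad y_j=\varepsilon^3\big(H_0+j(H+1)\big),\qquad\hat y_j=y_j+\varepsilon^3H .$$

Place clamps of type $I$ at $y_0,\dots,y_m$, and of type $\hat I$ at $\hat y_0,\dots,\hat y_{m-1}$. The square then consists of alternating main and link strips, and two end strips. Use the vertical field (5) throughout $\Omega$, and no horizontal field in the link and end strips.

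We choose the remaining rows recursively, starting from $\kappa_0=\kappa_*$. Given $\kappa_j\in[\kappa_*,\kappa^*]$, use the pattern $W(y_j,\kappa_j)$ between $y_j$ and $\hat y_j$. The exact net flux in a main or link strip is linear in its two amplitudes. By Lemma 3, after multiplication by $\varepsilon^3$, its coefficients differ by $o(1)$ from those of the cell problem, uniformly in $j$. The cell coefficients are bounded and bounded away from zero.

For large $m$ there are thus unique $\hat\kappa_j$ and $\kappa_{j+1}$ that make the two exact fluxes vanish. They differ by $o(1)$ from the values computed from $\kappa_j$ in Step 3. By (14), $\kappa_{j+1}\in[\kappa_*,\kappa^*]$, and the recursion continues. Errors do not accumulate, because each pattern is chosen from the exact amplitude beneath it.

In the end strips the net flux vanishes automatically. We have therefore constructed a clamped solution $q$. With the controls now fixed, the flux conditions determine all amplitudes linearly from the first one. By Lemma 1, every clamped solution is a multiple of $q$.

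Finally, we sum the errors over the strips, using $m\varepsilon^3\le1/H$. Lemma 3(a) replaces $q$ by $Q(x,x/\varepsilon^2,Y)$. Since the cell solutions are equicontinuous, integrals in $x$ may then be averaged over $X$ with a uniformly small error. The end strips contribute $o(1)$ by Lemma 3(b). Step 4 and the continuity of $q^*$ give

$$\limsup_{m\to\infty}\|q-q^*\|^p_{L^p(\Omega)}\le(C_*+1)\eta .$$

Since $|\int q-1|\le\|q-q^*\|_{L^p}$ and $\eta$ is arbitrary, the unique clamped solution of mass one can be made as close to $q^*$ as desired. $\square$

## IV. Conclusions

We have determined the $L^p$ norms in which unilateral row and column actuators of unlimited strength can approximately hold an arbitrary density. For finite $p$ they can, and a static input is enough. For $p=\infty$ they cannot, even with time-dependent inputs.

The two results are compatible because the equilibria of Theorem 2 are crossed by thin lines of low density, which connect every apparent hole with the outside. As far as holding is concerned, the intuition of [1] about closed shapes is thus correct in the uniform norm. In $L^2$, any obstruction comes from limits on the actuators.

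Our controls are very large and vary on very fine scales. We have not determined how the amplitude must grow with the accuracy, or whether the waiting time in Theorem 2 can be made arbitrarily short.

## Appendix

### A. Proof of Lemma 1

The result is known, see [11]; we recall a standard truncation argument. Testing with $\phi=\min(z_+,s)$ gives

$$\|\nabla\phi\|_{L^2}\le s\|\mathbf v\|_\infty|\{0<z<s\}|^{1/2}.$$

Poincaré's inequality then yields $|\{z\ge s\}|\le C|\{0<z<s\}|$. Letting $s\to0$ shows that $z\le0$. Uniqueness follows, and the Fredholm alternative gives existence. $\square$

### B. Proof of Lemma 2

By (F2), a subsequence of $q^d$ converges to some $q$ away from the lines, locally uniformly and weakly in $H^1_{\rm loc}$, up to $\partial\Omega$. The equation and the vanishing of the net flux pass to the limit there.

It remains to study one line, which we translate to $y=0$. Choose $h_0\le1$ so that the band $|y|\le2h_0$ lies in the square, contains no other line, and has $v_1^0=0$. We call the supports of $\rho^\pm$ the *rows*, and put $\rho=\rho^++\rho^-$.

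*1) A supersolution.* Define functions $\theta(y)$ and $\Lambda(y)$ of class $C^{1,1}$ by

$$\theta''=\frac{\rho^--\rho^+}{2d},\quad\theta=0\text{ below the rows};\qquad\Lambda''=\rho,\quad\Lambda(0)=\Lambda'(0)=0 .$$

Then $\theta'=1/(2d)$ between the rows, and $\theta=1$ above them. Also, $\Lambda$ is zero between the rows, $O(d^2)$ on them, and equal to $|y|-d$ beyond them.

For a pair $f=(f^-,f^+)$ of $C^2$ functions of $x$, put

$$[f]=(1-\theta)f^-+\theta f^+,\qquad\mathcal B^\pm f=\pm(f^+-f^-)+r^{-1}(w_\pm f^\pm)' .$$

On the support of $\rho^\pm$, we have $[f]=f^\pm+O(d)$ in $C^1([0,1])$. Consequently,

$$\mathcal A[f]=\frac1{2d}\sum_\pm\rho^\pm\mathcal B^\pm f+O(1+\rho+\theta'). \tag{16}$$

By (3), $\mathcal B^\pm g=0$. Thus $|\mathcal A[g]|\le C_0(1+\rho+\theta')$ for some $C_0$.

We need a smooth positive pair $\ell$ with $\mathcal B^\pm\ell>3$ outside the interior of $I$. On $[0,\xi_-]$, take $\ell^+=e^{kx}$ and $\ell^-=2e^{kx}$. There $w_-\ge0$ and $\min w_+>0$. For large $k$, therefore,

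$$\mathcal B^-\ell=e^{kx}\Big(1+\frac{2(w_-'+kw_-)}r\Big)>0,\qquad\mathcal B^+\ell=e^{kx}\Big(-1+\frac{w_+'+kw_+}r\Big)>0 .$$

On $[\xi_+,1]$, the pair $\ell^-=e^{-kx}$, $\ell^+=2e^{-kx}$ works in the same way. Extend smoothly and positively across $I$, and multiply by a large constant.

For constants $M,K>0$ and $h\le h_0$, define on $|y|\le h$

$$S=(1-K\Lambda)[g]+Md\big([\ell]+\theta(1-\theta)\big)+\Lambda-\frac{y^2}{2h}.$$

On the rows we have $\theta'\le d\rho/2$ and $\theta(1-\theta)=O(d)$. Off the rows we have $2d(\theta')^2=\theta'$ and $\Lambda\theta'=\Lambda'\theta'=0$. Together with (16), these relations give

$$
\begin{aligned}
\mathcal A(-\Lambda[g])&=\textstyle\sum_\pm\rho^\pm g^\pm+O(1+d\rho),\\
\mathcal A(d[\ell])&=\textstyle\frac12\sum_\pm\rho^\pm\mathcal B^\pm\ell+O(1+d\rho),\\
\mathcal A(d\,\theta(1-\theta))&=\theta'-\rho/2+O(1+d\rho),\\
\mathcal A(\Lambda-y^2/(2h))&=-\rho+1/h+O(1+d\rho/h),
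\end{aligned}
$$

with constants independent of $d$ and $h$. Hence, for some $C_1=C_1(M,K)$,

$$\mathcal AS\ge\sum_\pm\rho^\pm\Big(\frac M2(\mathcal B^\pm\ell-1)+Kg^\pm-C_0-1-\frac{C_1d}h\Big)+(M-C_0)\theta'+\frac1h-C_1 .$$

Take $M=C_0+3$. Since $g^\pm>0$ on the compact set where $\mathcal B^\pm\ell\le3$, we can choose $K$ so that $\frac M2(\mathcal B^\pm\ell-1)+Kg^\pm\ge M$ on $[0,1]$. Then fix $h\le\min(h_0,1/K,1/(C_1+1))$. For small $d$, we obtain

$$\mathcal AS\ge1+\rho,\qquad cd\le S\le C,\qquad S\ge h/4\ \text{ on }|y|=h .$$

For the lower bounds, note that $\Lambda-y^2/(2h)$ is at least $|y|/4$ when $|y|\ge4d$, and at least $-8d^2/h$ otherwise.

On the vertical sides $\Gamma$ of the band, $S_x=O(d)$ and $\mathbf v\cdot\mathbf n\le0$. Thus every $\psi\ge0$ in $H^1$ that vanishes on $|y|=h$ satisfies

$$a(S,\psi)\ge\int(1+\rho)\psi-Cd\int_\Gamma\psi . \tag{17}$$

*2) Bounds in $L^p$.* Let $p\ge2$. By (F2), there is $\lambda>0$, independent of $d$, with $q^d\le\lambda S$ on $|y|=h$. Put $Z=\max(q^d/S,\lambda)$ in the band. Test the equation for $q^d$ with $Z^{p-1}-\lambda^{p-1}$, extended by zero. Since

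$$\nabla q^d-\mathbf vq^d=S\nabla(q^d/S)+(q^d/S)(\nabla S-\mathbf vS),$$

the result is

$$\frac4p\int S|\nabla Z^{p/2}|^2+a(S,Z^p-\lambda^p)=0 .$$

By (17) and the trace inequality,

$$\frac{4cd}p\int|\nabla Z^{p/2}|^2+\int(1+\rho)(Z^p-\lambda^p)\le Cd\int_\Gamma Z^p\le\frac{4cd}p\int|\nabla Z^{p/2}|^2+C_pd\int Z^p .$$

For small $d$, the last term can be absorbed. We conclude that

$$\int_{|y|<h}(1+\rho)(q^d)^p\le C_p . \tag{18}$$

Since $p$ is arbitrary, $q^d\to q$ in every $L^p(\Omega)$ with $p<\infty$. In particular, $q$ has mass one.

*3) Traces.* By (18), along a subsequence, $\int\rho^\pm q^d\,dy$ converges weakly in $L^2(0,1)$ to some $G^\pm\ge0$. Let $\phi\in C^2([0,1])$ satisfy $\phi'(0)=\phi'(1)=0$. Put $m(y)=\int q^d\phi\,dx$ and $n(y)=\int v_2q^d\phi\,dx$. The equation gives

$$(m'-n)'=-\int q^d(\phi''+v_1\phi')\,dx . \tag{19}$$

For $\phi=1$, zero net flux gives $|m'|\le\|v_2\|_\infty m$ throughout the square. So $\int q^d\,dx$ is bounded uniformly in $y$ and $d$. For general $\phi$, it follows that $m$ and $n$ are bounded. It also follows that the right side of (19) is $O(1)$ off the rows, and has $L^1$ norm $O(1/d)$ on them.

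Consequently, $m'=O(1)$ for $d+d^2/2<|y|<h$, and $m'=O(1/d)$ in the rest of the band. Between the rows, $m'$ is constant up to $O(1)$. Thus $m$ varies by $O(d)$ across each row, and

$$\lim_{y\to0\pm}\int q\phi\,dx=\int G^\pm\phi,\qquad\lim_{d\to0}2d\,m'(0)=\int(G^+-G^-)\phi . \tag{20}$$

Integrate (19) over $(0,2d)$ and over $(-2d,0)$, multiply by $2rd$, and let $d\to0$. This gives

$$r\int(G^+-G^-)\phi=\int w_+G^+\phi'=-\int w_-G^-\phi' .$$

Hence $w_+G^+=-w_-G^-$, and this function has derivative $r(G^--G^+)$. Outside $I$, the functions $w_\pm$ have the same sign, so $G^\pm=0$ there. Inside $I$, the function $w_+G^+$ solves the equation for $J$ in (3). Therefore $G^\pm=\kappa g^\pm$ for some $\kappa\ge0$.

*4) Regularity up to the line.* On $0<y<h$, let $\tilde q\in H^1$ solve $\Delta\tilde q=\partial_y(v_2q)$, with homogeneous Neumann conditions on the vertical sides and traces $\kappa g^+$ at $y=0$ and $q(\cdot,h)$ at $y=h$. It exists because $v_2q\in L^2$.

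For each integer $k\geq0$, the coefficient $z_k(y)=\int(q-\tilde q)\cos(k\pi x)\,dx$ solves $z_k''=k^2\pi^2z_k$. It vanishes at $h$, and at $0$ by (20). Hence $q=\tilde q$. The same argument applies below the line. So $q$ belongs to $H^1$ in each strip and is a clamped solution. $\square$

### C. Proof of Lemma 3

In the variables $(x,Y)$, after multiplication by $\varepsilon^6$, the equation reads

$$\mathcal A_\varepsilon q:=-\varepsilon^6q_{xx}-q_{YY}+\varepsilon\mathbf 1_W(w_1q)_x+(b_\varepsilon q)_Y=0,\qquad b_\varepsilon=b(x,x/\varepsilon^2,y_0+\varepsilon^3Y).$$

Its bilinear form is

$$a_\varepsilon(q,\phi)=\int\varepsilon^6q_x\phi_x-\varepsilon\mathbf 1_Ww_1q\phi_x+(q_Y-b_\varepsilon q)\phi_Y .$$

There are at most $H/\tau$ elements, and their lengths lie in $[\tau,H]$. The constants below are therefore uniform in $y_0$ and $W$.

*1) Pointwise bounds.* The function $S=2e^{BH}-e^{BY}\ge1$ satisfies

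$$\mathcal A_\varepsilon S=B(B-b_\varepsilon)e^{BY}+O(\varepsilon)>0,$$

and $\mathbf v\cdot\mathbf n\le0$ on the vertical sides. Lemma 1 gives $0\le q\le C$ in case (a).

In case (b), let $Y$ be the rescaled distance from the horizontal wall, replacing $b_\varepsilon$ by $-b_\varepsilon$ at the top. The function $S=1-BY-B^2Y^2$ is at least $1/2$ on $[0,H_0]$. It satisfies $\mathcal A_\varepsilon S\ge B^2/2+O(\varepsilon^3)$, and $-S_Y+b_\varepsilon S>0$ at the wall. Lemma 1 proves (b).

*2) Energy estimate.* A superscript $\varepsilon$ denotes evaluation at $X=x/\varepsilon^2$. For $\phi$ vanishing at $Y=0$ and $Y=H$, put $\|\phi\|_\varepsilon^2=\int\varepsilon^6\phi_x^2+\phi_Y^2$. We have $\partial_Yb_\varepsilon=O(\varepsilon^3)$ and $w_1(0)>0=w_1(1)$. Integration by parts and Poincaré's inequality in $Y$ thus give, for small $\varepsilon$,

$$a_\varepsilon(\phi,\phi)\ge\|\phi\|_\varepsilon^2-C\varepsilon\int\phi^2\ge\tfrac12\|\phi\|_\varepsilon^2 .$$

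Next, $\partial_xQ^\varepsilon=O(\varepsilon^{-2})$. On $W$, the function $Q$ is independent of $X$ and compactly supported in $x$. We may therefore integrate the horizontal drift term by parts, and obtain

$$a_\varepsilon(Q^\varepsilon,\phi)=-\int(F-\bar F)^\varepsilon\phi_Y+O(\varepsilon)\|\phi\|_\varepsilon . \tag{21}$$

Here we also used $\int\bar F\phi_Y=0$. For $z=q-Q^\varepsilon$, it follows that

$$\tfrac12\|z\|_\varepsilon^2\le\int(F-\bar F)^\varepsilon z_Y+C\varepsilon\|z\|_\varepsilon . \tag{22}$$

In particular, $\|z\|_\varepsilon\le C$.

*3) Mixing in the layers.* The identity $a_\varepsilon(z,\phi)=-a_\varepsilon(Q^\varepsilon,\phi)$, together with (21) and this bound, gives

$$\varepsilon\Big|\int\mathbf 1_Ww_1z\phi_x\Big|\le C\|\phi\|_\varepsilon . \tag{23}$$

Let $\psi(x,X)$ range over a bounded set of $C^1$ functions with $\langle\psi\rangle=0$, supported in a fixed compact subset of $0<x<1$. Put $\zeta(Y)=\int\psi^\varepsilon z\,dx$. This function is bounded in $H^1(0,H)$, and hence in $C^{1/2}$.

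Let $\Psi(x,X)=\int_0^X\psi(x,X')\,dX'$, and let $\chi(Y)$ be smooth and supported in a layer. Take $\phi=\varepsilon^2\Psi^\varepsilon\chi/w_1$ in (23). Then $w_1\phi_x=(\psi^\varepsilon+O(\varepsilon^2))\chi$ and $\|\phi\|_\varepsilon\le C\varepsilon^2\|\chi\|_{H^1}$. Hence

$$\Big|\int\zeta\chi\,dY\Big|\le C\varepsilon\|\chi\|_{H^1}.$$

Given $Y\in W$, choose for $\chi$ a probability density supported in the same layer, within distance $s=\varepsilon^{1/2}$ of $Y$, with $\|\chi\|_{H^1}\le Cs^{-3/2}$. We obtain

$$|\zeta(Y)|\le Cs^{1/2}+C\varepsilon s^{-3/2}\le C\varepsilon^{1/4}\qquad(Y\in W). \tag{24}$$

*4) Conclusion.* Integrate the first term on the right of (22) by parts in $Y$ on each element. In a gap, $F_Y=0$, and $z$ vanishes at $0$ and $H$. What remains are finitely many terms at endpoints of layers, and integrals over layers. Their integrands have the form $\zeta(Y)$, with $\psi=F-\bar F$ or $\psi=F_Y$ evaluated at that $Y$. Both have zero mean in $X$.

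By (24), $\|z\|_\varepsilon^2\le C\varepsilon^{1/4}$. Thus $z$ and $z_Y$ tend to zero in $L^2$. The pointwise bound upgrades the convergence of $z$ to $L^p$. Finally, $\varepsilon^3$ times the net flux equals

$$\frac1H\int(b_\varepsilon q-q_Y)=\frac1H\int F^\varepsilon+o(1)=\int_0^1\bar F\,dx+o(1).\qquad\square$$
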